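# Feedback without a Beginning: A Sound and Complete Separation Criterion for Macro Queries in Summary Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a summary causal graph, d-separation implies conditional independence between whole time series, even when the graph is cyclic, provided that the system is recorded from its first time point. We ask what remains true when there is no first time point, as for a stationary process, and the entire infinite past is recorded. We show that d-separation then fails. A feedback loop can act as a latent confounder, even in a system that forgets its initial condition after a bounded number of steps. We also determine exactly which loops can do so. Call a series a *bottleneck* if it has finite mutual information with its parents, and add a bidirected edge between any two series that reach each other by directed paths avoiding the bottlenecks. For well-posed systems, d-separation in the resulting graph is sound, without any positivity or conditional mixing assumption. It is also complete: a single system has these macro conditional independencies and no others. The same graph yields a sound and complete back-door criterion for macro total effects in systems with finite memory.

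## Introduction

A summary causal graph (SCG) has one vertex per time series and records which series affect which, without their lags. Macro queries concern whole series. Ferreira and Assaad (2025) proved that d-separation is sound and complete for macro conditional independencies in SCGs, and they derived a do-calculus from it. This is notable because SCGs contain cycles, and d-separation is unsound for general cyclic models (Spirtes 1995).

Their model starts at a time $t_0$, from which it must be recorded. The reason they give is that unrecorded past values could be confounders. This suggests a question. **If nothing is left unrecorded, does it matter that the system has a beginning?** Stationary time series have none. The question also concerns finite records of such series, since conditioning on longer and longer windows converges to conditioning on two-sided trajectories.

The beginning does matter. In the SCG
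$$X\to A\rightleftarrows B\leftarrow Y, \tag{1}$$
the set $\{A,B\}$ d-separates $X$ from $Y$. We construct a system with this SCG and a unique stationary solution, in which $X$ and $Y$ are dependent given the entire trajectories of $A$ and $B$. If the same system is started from a fixed state, the independence holds, although the two versions coincide after a few steps.

The construction circulates an infinite amount of information at every step. Our main result shows that this is unavoidable: one discrete or noisy series on each loop restores d-separation. More generally, we obtain an exact criterion for every SCG and every placement of such series. At one extreme it is d-separation in the SCG. At the other it is d-separation in the SC-projection, a graph that Ferreira and Assaad introduced for a different purpose.

We first define two-sided systems. We then prove soundness and completeness for macro conditional independencies, and next for back-door adjustment. We end with related works and limitations.

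## Summary Causal Graphs without a Beginning

All variables take values in Polish spaces, and time ranges over $\mathbb Z$. For a set $\mathbb X$ of series, $\mathbb V^{\mathbb X}$ denotes their entire trajectories. We write $H$ for entropy and $I$ for mutual information, and use their standard properties (Gray 2011).

**Definition 1 (Two-sided system).** A system has a finite set $\mathbb S$ of observed series and a finite set $\mathbb L$ of latent series. The series are ordered, latent ones first, and temporal variables are ordered by time and then by series. Each $V\in\mathbb S$ has a measurable equation
$$V_t=f^V(\Pi^V_t,\varepsilon^V_t).$$
The parent vector $\Pi^V_t$ is a shift-invariant list of observed or latent variables that precede $V_t$, with lags at most $p$, where $p\ge1$. The innovation $\varepsilon^V_t$ enters no other equation. The latent series and the innovation sequences, together called the *noise*, are mutually independent and each is i.i.d. in time.

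A *stationary solution* is a jointly stationary process of observed series and noise that satisfies the equations almost surely, and in which the noise at time $t$ is independent of everything before time $t$.

**Definition 2 (Summary causal graph).** The SCG $\mathcal G$ of a system has vertex set $\mathbb S$. It contains $U\to V$ if $U$ enters the equation of $V$, and $U\leftrightarrow V$ if some latent series enters the equations of both. The system is then *compatible* with $\mathcal G$.

We always allow bidirected self-loops and do not draw them, so a series may use a private latent series at several lags.

Without a starting point, some condition must single out a solution. Let $\mathbb O\subseteq\mathbb S$. A *run of $\mathbb O$ from time $s$* is obtained by fixing the values of $\mathbb O$ before $s$, fixing external trajectories for $\mathbb S\setminus\mathbb O$, and applying the equations of $\mathbb O$ from time $s$ on. It describes the system under a macro intervention on $\mathbb S\setminus\mathbb O$.

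**Definition 3 (Forgetting and finite memory).** A system *forgets* if, for every $\mathbb O$ and almost every noise path, the distance between any two runs of $\mathbb O$ from time $1$ with the same external trajectories tends to zero. It has *finite memory* if, for some fixed $m$, such runs coincide from time $m+1$ on.

**Definition 4 (Bottleneck).** A series $V$ is a *bottleneck* of a stationary solution if $I(V_0;\Pi^V_0)<\infty$.

A series with $H(V_0)<\infty$ is a bottleneck. This includes categorical series and counts with finite mean. A real series $V_t=g(\Pi^V_t)+\varepsilon^V_t$ with finite variance and Gaussian innovations of variance $\sigma^2>0$ is also a bottleneck, since $I(V_0;\Pi^V_0)\le\frac12\log(\operatorname{Var}V_0/\sigma^2)$.

Throughout, $\mathbb B\subseteq\mathbb S$ is the set of series known to be bottlenecks. The *free components* are the strongly connected components, singletons included, of the subgraph of $\mathcal G$ induced by $\mathbb S\setminus\mathbb B$. The *inputs* of a free component are the observed or latent series outside it that enter its equations. A set $\mathbb A\subseteq\mathbb S$ is *ancestral* if it contains its parents in $\mathcal G$. In that case the last $p$ values of $\mathbb A\cup\mathbb L$ form a Markov chain, the *chain of $\mathbb A$*.

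**Definition 5 ($\mathbb B$-regular system).** A system with a stationary solution is *$\mathbb B$-regular* if every series in $\mathbb B$ is a bottleneck and the following conditions hold.

- **(R1)** The chain of each ancestral set has only one invariant law.
- **(R2)** If $V$ lies in a free component $\mathbb C$, then $V_0$ is almost surely a function of the innovations of $\mathbb C$ up to time $0$ and of the values of the inputs of $\mathbb C$ that precede $V_0$.

**Property 1 (Forgetting implies regularity).** *A system that forgets and has a stationary solution satisfies (R1) and (R2) for every $\mathbb B$. A system with finite memory has a stationary solution. Moreover, for almost every noise path, it has exactly one two-sided solution under each macro intervention, and each value of this solution is a function of a bounded past window of the noise and of the imposed trajectories.*

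*Proof.* See the Appendix. ∎

**Remarks**

- Condition (R2) is void when $\mathbb B=\mathbb S$. It is automatic for a component consisting of one vertex without a directed self-loop.
- Condition (R1) cannot be dropped. The unconnected binary clocks $X_t=1-X_{t-1}$ and $Y_t=1-Y_{t-1}$ have a stationary solution with $X=Y$.
- We prove soundness for all $\mathbb B$-regular systems, and completeness already among systems with finite memory.

## Identification of Macro Conditional Independencies

We use the walk form of d-separation, which is equivalent to the path form (Koster 2002; Forré and Mooij 2017). Walks may repeat vertices but do not use self-loops. A walk is *$\mathbb W$-open* if its colliders lie in $\mathbb W$ and all its other vertex occurrences lie outside $\mathbb W$. Two sets are d-separated by $\mathbb W$ if no $\mathbb W$-open walk joins them.

**Definition 6 ($\mathbb B$-projection).** The graph $\mathcal G^{\mathbb B}$ is obtained from $\mathcal G$ by adding $U\leftrightarrow V$ for all distinct $U,V$ in the same free component.

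Thus $\mathcal G^{\emptyset}$ is the SC-projection of Ferreira and Assaad (2025). If $\mathbb B$ meets every directed cycle of length at least two, then $\mathcal G^{\mathbb B}=\mathcal G$.

Soundness rests on two properties. The first is a form of the pruning test for d-separation (Darwiche 2009).

**Property 2 (Splitting).** *Let $\mathbb X,\mathbb Y,\mathbb W$ be disjoint, and suppose that $\mathbb W$ d-separates $\mathbb X$ from $\mathbb Y$ in a directed mixed graph. Then the set $\mathbb A$ of ancestors of $\mathbb X\cup\mathbb Y\cup\mathbb W$ has a partition into $\mathbb A_1\supseteq\mathbb X$ and $\mathbb A_2\supseteq\mathbb Y$ such that every edge between the parts is a directed edge with its tail in $\mathbb W$.*

*Proof.* See the Appendix. ∎

One may view the parts as two parties who communicate only through the public series $\mathbb W$. If there is a first time point, conditional independence of the parties follows by induction over time. Here the induction has no base case, and we replace it by a balance of entropy rates.

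**Property 3 (Independence of the two sides).** *Consider a $\mathbb B$-regular system, an ancestral set $\mathbb A$, and $\mathbb W\subseteq\mathbb A$. Suppose that $\mathbb A\cup\mathbb L$ is partitioned into sides $\mathbb I_1,\mathbb I_2$ such that:*

- *(S1) every series that enters an equation on the other side lies in $\mathbb W$;*
- *(S2) no free component meets both sides.*

*Then $\mathbb V^{\mathbb I_1\setminus\mathbb W}\perp\!\!\!\perp\mathbb V^{\mathbb I_2\setminus\mathbb W}\mid\mathbb V^{\mathbb W}$.*

*Proof.* In Steps 1 to 3 only, we treat the innovations of the series in $\mathbb A\setminus\mathbb B$ as further latent series, each on the side of the series that uses it. Put $\mathbb I=\mathbb I_1\cup\mathbb I_2$ and $\mathbb J^a=\mathbb I_a\cup\mathbb W$ for $a=1,2$. For a set $\mathbb J$ of series, let $\mathbb J_{<V}$ denote all its temporal variables that precede $V_0$.

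Call a series *narrow* if it is latent or lies in $\mathbb B$. With the convention that latent series have empty parent vectors, every narrow $V$ satisfies
$$V_0\perp\!\!\!\perp\mathbb I_{<V}\mid\Pi^V_0,\qquad I(V_0;\Pi_0^V)<\infty. \tag{2}$$

*Step 1: an entropy balance.* On each state space choose finite-valued maps $q_1,q_2,\dots$ whose partitions are successively finer and generate the Borel sets. Choose a resolution $r_V$ for each series and put $\hat V_t=q_{r_V}(V_t)$. A hat on a collection means that all its members are quantized in this way.

Let $V$ be on side $a$, and let $b$ be the other side. Define
$$\delta_V=H(\hat V_0\mid\hat{\mathbb J}^a_{<V})-H(\hat V_0\mid\hat{\mathbb I}_{<V}),$$
and, if $V\in\mathbb W$,
$$\ell_V=H(\hat V_0\mid\hat{\mathbb W}_{<V})-H(\hat V_0\mid\hat{\mathbb J}^b_{<V}).$$
Both quantities are nonnegative. By the chain rule, the entropy rate of the stationary finite-valued process $\hat{\mathbb J}$ is
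$$h(\mathbb J)=\sum_{V\in\mathbb J}H(\hat V_0\mid\hat{\mathbb J}_{<V}).$$
Since $\mathbb J^1\cup\mathbb J^2=\mathbb I$ and $\mathbb J^1\cap\mathbb J^2=\mathbb W$, submodularity of entropy gives
$$h(\mathbb J^1)+h(\mathbb J^2)-h(\mathbb I)-h(\mathbb W)\ge0.$$
A series outside $\mathbb W$ contributes $\delta_V$ to the left-hand side, and a series in $\mathbb W$ contributes $\delta_V-\ell_V$. Hence
$$\sum_{V\in\mathbb W}\ell_V\le\sum_{V\in\mathbb I}\delta_V. \tag{3}$$

*Step 2: for every $n$, there are resolutions, all at least $n$, for which every $\delta_V\le1/n$.*

Let $V$ be narrow and on side $a$, and write $\Pi=\Pi^V_0$. By (S1), $\Pi$ is part of $\mathbb J^a_{<V}$. Using (2),
$$
\begin{aligned}
\delta_V&\le H(\hat V_0\mid\hat\Pi)-H(\hat V_0\mid\mathbb I_{<V})=I(\hat V_0;\Pi\mid\hat\Pi)\\
&\le I(V_0;\Pi\mid\hat\Pi)=I(V_0;\Pi)-I(V_0;\hat\Pi).
\end{aligned}
$$
As the resolutions grow, $I(V_0;\hat\Pi)$ increases to the finite limit $I(V_0;\Pi)$. So there is $n_0\ge n$ such that $\delta_V\le1/n$ for all narrow $V$ whenever all resolutions are at least $n_0$. This holds however large $r_V$ is compared with the other resolutions.

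Now let $V$ lie in a free component $\mathbb C$ on side $a$. Let $\mathbb K$ consist of the inputs and innovations of $\mathbb C$. By (S1) and (S2), $\mathbb K\subseteq\mathbb J^a$, so
$$\delta_V\le H(\hat V_0\mid\hat{\mathbb K}_{<V}).$$
For fixed $r_V$, this bound decreases to zero as the resolutions of $\mathbb K$ grow, by (R2) and martingale convergence. Thus, once the resolutions of $\mathbb C$ are fixed, it suffices that those of $\mathbb K$ exceed some threshold.

The directed edges between distinct free components form an acyclic graph. Choose the resolutions of these components children first, each at least $n_0$ and above the thresholds already imposed on it. Choose the resolutions of the narrow series last, at least $n_0$ and above all thresholds. All requirements are then met.

*Step 3: a new public value tells nothing about the other side.* Let $V\in\mathbb W$ be on side $a$, and let $b$ be the other side. Fix $k$, and use the resolutions of Step 2 with $n\ge k$. Since $q_k(V_0)$ is a function of $\hat V_0$, inequality (3) gives
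$$0\le H(q_k(V_0)\mid\hat{\mathbb W}_{<V})-H(q_k(V_0)\mid\hat{\mathbb J}^b_{<V})\le\ell_V\le|\mathbb I|/n.$$
Each conditioning $\sigma$-field lies between the one with all resolutions equal to $n$ and the unquantized one. Letting $n\to\infty$ therefore gives $H(q_k(V_0)\mid\mathbb W_{<V})=H(q_k(V_0)\mid\mathbb J^b_{<V})$. As $k$ is arbitrary,
$$V_0\perp\!\!\!\perp\mathbb J^b_{<V}\mid\mathbb W_{<V}. \tag{4}$$
This remains true when the added innovations are removed from $\mathbb J^b$, and it holds at every time by stationarity.

*Step 4: the conditionally independent coupling is a solution.* List the temporal variables of $\mathbb A\cup\mathbb L$ in order as $(Z_j)_{j\in\mathbb Z}$. Let $\mathbf L_j,\mathbf R_j,\mathbf W_j$ collect those of index at most $j$ from $\mathbb I_1\setminus\mathbb W$, $\mathbb I_2\setminus\mathbb W$ and $\mathbb W$, respectively. From the true law $P$, define a law for $(\mathbf L_j,\mathbf R_j,\mathbf W_j)$ by
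$$\lambda_j=P(d\mathbf w_j)\,P(d\mathbf l_j\mid\mathbf w_j)\,P(d\mathbf r_j\mid\mathbf w_j).$$

Let $\mu$ be obtained from $\lambda_{j-1}$ by drawing $Z_j$ from its mechanism with fresh noise. We claim that $\mu=\lambda_j$. By symmetry, assume that $Z_j$ is on side 1. Its mechanism reads only $(\mathbf L_{j-1},\mathbf W_{j-1})$, which has its true law under $\lambda_{j-1}$. So $(\mathbf L_j,\mathbf W_j)$ has its true law under $\mu$. Also, under $\mu$, the conditional law of $\mathbf R_j=\mathbf R_{j-1}$ given $(\mathbf L_j,\mathbf W_j)$ is $P(\cdot\mid\mathbf W_{j-1})$. This equals $P(\cdot\mid\mathbf W_j)$, by (4) if $Z_j$ belongs to a series of $\mathbb W$, and trivially otherwise. The claim follows.

Let $\Lambda_t$ be $\lambda_j$ for the last index $j$ of time $t$. Since $P$ is stationary, the law $\nu$ under $\Lambda_t$ of the state of the chain of $\mathbb A$ at time $t$ does not depend on $t$. By the claim, $\Lambda_{t+1}$ extends $\Lambda_t$ by one step of that chain. Hence $\nu$ is invariant, and by (R1) it is the true law of the state.

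For every $s\le t$, the states at times $s,\dots,t$ therefore have the same law under $\Lambda_t$ as under $P$. So $\Lambda_t$ is the true law of the process up to time $t$. In other words, the two sides up to time $t$ are independent given $\mathbb W$ up to time $t$.

Finally, let $\varphi$ and $\psi$ be bounded functions of finitely many variables of the respective sides. For all large $t$, their conditional covariance given $\mathbb W$ up to time $t$ vanishes. By martingale convergence, it also vanishes given $\mathbb V^{\mathbb W}$. ∎

**Theorem 1 (Soundness of d-separation in the $\mathbb B$-projection).** *Let $\mathbb X,\mathbb Y,\mathbb W\subseteq\mathbb S$ be disjoint. If $\mathbb W$ d-separates $\mathbb X$ from $\mathbb Y$ in $\mathcal G^{\mathbb B}$, then $\mathbb V^{\mathbb X}\perp\!\!\!\perp\mathbb V^{\mathbb Y}\mid\mathbb V^{\mathbb W}$ in every $\mathbb B$-regular system compatible with $\mathcal G$.*

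*Proof.* Apply Property 2 to $\mathcal G^{\mathbb B}$, which has the same ancestral sets as $\mathcal G$. No bidirected edge joins $\mathbb A_1$ to $\mathbb A_2$. Hence no free component meets both parts, and no latent series enters equations in both. Put each latent series on the side that it enters, or on side 1 if it enters neither. Then (S1) and (S2) hold, and Property 3 applies. ∎

**Corollary 1.** *Ordinary d-separation in $\mathcal G$ is sound for a stationary solution in each of the following cases.*

1. *The system forgets, and every directed cycle of length at least two contains a bottleneck.*
2. *Every observed series is real, has finite variance, and satisfies $V_t=g^V(\Pi^V_t)+\varepsilon^V_t$, with $g^V$ measurable and $\varepsilon^V_t$ nondegenerate Gaussian.*
3. *All observed and latent series are finite-valued, and the chain of $\mathbb S$ has only one invariant law.*

*Proof.* Case 1 follows from Property 1 and Theorem 1. In the other cases take $\mathbb B=\mathbb S$, so that only (R1) needs checking. In case 2, the $p$-step transition laws of the chain of an ancestral set are mutually absolutely continuous, and hence so are its invariant laws. Two distinct invariant laws would give two mutually singular ones, by normalizing the positive and negative parts of their difference. In case 3, every invariant law of the chain of an ancestral set extends to one of the full chain by Cesàro averaging. ∎

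For completeness, we must show that each added bidirected edge can behave like a real confounder. We use an idea from cryptography: if an unordered pair is public and two parties each hold one of its elements, then who holds which is a shared secret bit (Alpern and Schneider 1983; Fischer, Paterson, and Rackoff 1991). In our construction, the secret bits of one round encrypt the message that is needed to publish the pairs of the next round. A check that reveals nothing repairs any wrong initial condition.

**Property 4 (A loop can share a secret).** *Let $A\ne B$ lie on a closed directed walk of length $n$. The series on the walk can be given coordinates $M$ with the properties below. Their equations use only the edges of the walk, with lag one, and one private latent series at each of $A$ and $B$.*

1. *The equations have finite memory.*
2. *Their solution carries an i.i.d. sequence $(K_t)$ of fair bits that is independent of the entire trajectory of $M$.*
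3. *Each of $A$ and $B$ can compute $K_t$ from values, dated between $t$ and $t+2n-1$, of its private latent series and of its parent on the walk.*

*Proof.* Write the walk as $A=C_0\to\dots\to C_k=B\to\dots\to C_n=A$. For $0\le i<n$, give $C_i$ a coordinate $M^i$. For $i\notin\{0,k\}$, set $M^i_t=M^{i-1}_{t-1}$. Put $a_t=M^0_t$ and $b_t=M^k_{t+k}$. Through these relays, the equation for $b_t$ can read $a_t$, and the equation for $a_t$ can read $b_{t-n}$.

*Construction.* Let $\Omega=\{0,1\}^{\mathbb N}$, with the lexicographic order and bitwise addition $\oplus$. The private latent series of $A$ and $B$ are $\xi_t=(\xi_t^j)_{j\ge0}$ and $\eta_t=(\eta_t^j)_{j\ge0}$, with all entries independent and uniform on $\Omega$. We work on the almost sure event that $\xi^j_t\ne\eta^j_t$ for all $t$ and $j$. Define
$$z_t=(\{\xi_t^j,\eta_t^j\})_{j\ge0},\qquad s_t^j=\mathbf 1[\xi^j_t>\eta^j_t],\qquad K_t=s^0_t.$$
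By symmetry, the bits $s^j_t$ are fair, mutually independent, and independent of $z$. Fix a bijective rearrangement, denoted $\operatorname{pad}(s)$, of the bits $(s^j)_{j\ge1}$ into an element of $\Omega^{\mathbb N}$. It does not use $s^0$.

Let $\zeta=(\zeta^j)$ be a sequence of subsets of $\Omega$ with one or two elements each. Say that $u\in\Omega^{\mathbb N}$ *fits* $\zeta$ if $u^j\in\zeta^j$ for all $j$. Put
$$\alpha(u,\zeta)^j=\mathbf 1[u^j=\max\zeta^j],\qquad\beta(u,\zeta)^j=\mathbf 1[u^j=\min\zeta^j].$$
The equation at $A$ is
$$a_t=\begin{cases}\big(1,\ \xi_t\oplus\operatorname{pad}(\alpha(\xi_{t-n},b_{t-n})),\ b_{t-n}\big)&\text{if }\xi_{t-n}\text{ fits }b_{t-n},\\ \big(0,\ \xi_t,\ b_{t-n}\big)&\text{otherwise.}\end{cases}$$
On reading $a_t=(e,c,\zeta)$, the series $B$ computes $\tilde\xi_t=c\oplus\operatorname{pad}(\beta(\eta_{t-n},\zeta))$ if $e=1$, and $\tilde\xi_t=c$ if $e=0$. It outputs
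$$b_t=(\{\tilde\xi^j_t,\eta^j_t\})_{j\ge0}.$$

*Finite memory.* The dependencies among the $M^i$ form a single cycle. If some series on the walk is external, this cycle is broken and the initial condition is lost within $n$ steps.

Otherwise, suppose that $b_{t-n}$ was produced by its equation, from any input. Then $\eta_{t-n}$ fits it. If $\xi_{t-n}$ also fits it, then $b_{t-n}=z_{t-n}$, because $\xi^j_{t-n}\ne\eta^j_{t-n}$ for all $j$. Both series then use $\operatorname{pad}(s_{t-n})$, and $\tilde\xi_t=\xi_t$. If $\xi_{t-n}$ does not fit, then $\xi_t$ is sent in the clear, and again $\tilde\xi_t=\xi_t$. In both cases $b_t=z_t$. After a bounded number of steps, every run therefore satisfies
$$b_t=z_t,\qquad a_t=(1,c_t,z_{t-n}),\qquad\text{where }c_t=\xi_t\oplus\operatorname{pad}(s_{t-n}). \tag{5}$$
The two-sided solution satisfies (5) at all times.

*Secrecy.* The pads $\rho_t=\operatorname{pad}(s_t)$ are i.i.d. uniform and independent of $(z,K)$, and $\xi_t$ is a function of $(z_t,K_t,\rho_t)$. Hence $(z,K,(\rho_u)_{u>t-n})$ determines $\xi_t$ and all $c_u$ with $u>t$, and it is independent of $\rho_{t-n}$. So $c_t=\xi_t\oplus\rho_{t-n}$ is uniform and independent of $(z,K,(c_u)_{u>t})$. This holds for every $t$, so the process $c$ is independent of $(z,K)$. As $K$ is independent of $z$, it is independent of $(z,c)$, which determines $M$.

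*Access.* We have $K_t=\alpha(\xi_t,z_t)^0=\beta(\eta_t,z_t)^0$. The series $A$ reads $z_t$ in $M^{n-1}_{t+n-1}=b_t$, and $B$ reads it in $M^{k-1}_{t+n+k-1}=a_{t+n}$. ∎

To obtain the example in the Introduction, take $n=2$ and let $\xi$ and $\eta$ be observed series $X$ and $Y$. The SCG is (1), with no latent series. Given the trajectories of $A$ and $B$, the bit $K_0$ is fair, and each of $X_0$ and $Y_0$ determines it. So $X$ and $Y$ are conditionally dependent. If the system is started from a fixed state, its first messages are sent in the clear or under a known pad, and they unlock all later pads in turn. The two-sided solution contains no such message.

**Theorem 2 (Completeness of d-separation in the $\mathbb B$-projection).** *For every SCG $\mathcal G$ and every $\mathbb B$, there is a compatible system with finite memory, no instantaneous effects, and finite-valued series on $\mathbb B$, such that for all disjoint $\mathbb X,\mathbb Y,\mathbb W$,*
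$$\mathbb V^{\mathbb X}\perp\!\!\!\perp\mathbb V^{\mathbb Y}\mid\mathbb V^{\mathbb W}\iff\mathbb W\text{ d-separates }\mathbb X\text{ from }\mathbb Y\text{ in }\mathcal G^{\mathbb B}.$$

*Proof.* We build the system from *factors* with independent noise. Each series is the tuple of its coordinates in all factors.

Let $\pi$ be a $\mathbb W$-open walk from $\mathbb X$ to $\mathbb Y$ in $\mathcal G^{\mathbb B}$, with $r$ colliders. These cut it into segments $0,\dots,r$. Each segment has one *source*, from which its directed edges point away. The source is either a vertex occurrence or a bidirected edge. Give segment $i$ its own i.i.d. Bernoulli$(1/4)$ sequence $(\theta^i_t)$, produced as follows.

- A vertex source draws it from its innovations.
- A bidirected edge of $\mathcal G$ supplies it as a latent series read by both ends.
- For an added bidirected edge, take a closed directed walk through both ends inside their free component. Install two independent copies of the construction in Property 4, and let $\theta^i_t$ be the product of their secret bits.

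Give every vertex occurrence on $\pi$ its own binary coordinate, and pass the bits along the edges of $\pi$. In round $t$, a non-collider or endpoint on segment $i$ records $\theta^i_t$. The collider between segments $i-1$ and $i$ records $\theta^{i-1}_t\oplus\theta^i_t$. Each occurrence records round $t$ after a fixed delay. We take the delays larger than twice the length of every closed walk used, and strictly increasing along the directed edges of $\pi$.

This factor has finite memory, since its binary coordinates depend acyclically on one another and on the coordinates from Property 4. The latter occur only outside $\mathbb B$.

In this factor, the series of $\mathbb W$ carry only the collider bits and possibly some coordinates from Property 4. Those coordinates are jointly independent of all the $\theta^i$. Hence $\mathbb V^{\mathbb W}$ determines $\theta^0_t\oplus\theta^r_t$. However, both values of $\theta^0_t$ have positive conditional probability, because flipping all source bits of round $t$ preserves the collider bits. Since $\mathbb X$ carries $\theta^0_t$ and $\mathbb Y$ carries $\theta^r_t$, they are dependent given $\mathbb V^{\mathbb W}$.

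Take one such factor for each triple that is not d-separated. To make the SCG exactly $\mathcal G$, also add one *edge factor* for each edge of $\mathcal G$. For $U\to V$, possibly with $U=V$, give $U$ a fresh fair bit and give $V$ a noisy copy of it at lag one. For $U\leftrightarrow V$, give both series noisy copies of a latent fair bit. Each noisy copy is flipped independently with probability $1/4$.

The factors are independent, so a conditional dependence in one of them persists in the product. This proves the forward implication. The product has finite memory and is finite-valued on $\mathbb B$, so it is $\mathbb B$-regular by Property 1. Theorem 1 gives the reverse implication. ∎

These theorems also describe long finite records. By martingale convergence, conditional covariances of bounded functions given $\mathbb W$ on $[-n,n]$ converge to those given $\mathbb V^{\mathbb W}$. A dependence caused by the unrecorded past is therefore guaranteed to disappear as the record grows exactly when the separation holds in $\mathcal G^{\mathbb B}$.

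## Identification of Macro Total Effects

We now consider systems with finite memory, for which Property 1 defines every macro intervention. Let $X\in\mathbb B$ be a finite-valued exposure, and let $Y\ne X$ be an outcome. Let $\mathbb W\subseteq\mathbb S\setminus\{X,Y\}$ contain no descendant of $X$. Write $Y^x$ for the trajectory of $Y$ under $do(\mathbb V^X=x)$, and $\mathcal G^{\mathbb B}_{\underline X}$ for $\mathcal G^{\mathbb B}$ without the directed edges out of $X$.

An infinite trajectory usually has probability zero, so we state adjustment on finite windows. Let $T$ be a finite set of times. By Property 1, $Y^x_T$ depends on $x$ only through $x_J$, for every sufficiently large finite interval $J$. For such $J$, the adjustment formula is
$$P(Y_T\in\cdot\mid do(\mathbb V^X=x))=\int P(Y_T\in\cdot\mid X_J=x_J,\ \mathbb V^{\mathbb W}=w)\,P(dw). \tag{6}$$
*Positivity* means that $P(X_J=x_J\mid\mathbb V^{\mathbb W})>0$ almost surely. As $T$ varies, the left-hand sides of (6) determine the macro total effect.

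**Theorem 3 (Soundness of the back-door criterion in the $\mathbb B$-projection).** *Suppose that $\mathbb W$ d-separates $X$ from $Y$ in $\mathcal G^{\mathbb B}_{\underline X}$. Consider a compatible system with finite memory in which the series of $\mathbb B$ are bottlenecks. Then $Y^x\perp\!\!\!\perp\mathbb V^X\mid\mathbb V^{\mathbb W}$ for every $x$, and (6) holds under positivity.*

*Proof.* Apply Property 2 to $\mathcal G^{\mathbb B}_{\underline X}$, obtaining $\mathbb A=\mathbb A_1\cup\mathbb A_2$ with $X\in\mathbb A_1$ and $Y\in\mathbb A_2$. Assign the latent series to sides as in Theorem 1. Let $\mathbb D$ be the set of descendants of $X$ in $\mathcal G$, including $X$. The set $\mathbb A\setminus\mathbb D$ is ancestral in $\mathcal G$ and contains $\mathbb W$, and the sides induced on it satisfy (S1) and (S2).

For $a=1,2$, let $F_a$ consist of the trajectories of $\mathbb A_a\setminus\mathbb D$, the latent series on side $a$, and the innovations of $\mathbb A_a\cap\mathbb D$. The innovations of $\mathbb D$ are mutually independent, and they are independent of the joint trajectory of $\mathbb L$ and $\mathbb A\setminus\mathbb D$. Property 3 therefore gives $F_1\perp\!\!\!\perp F_2\mid\mathbb V^{\mathbb W}$.

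The set $\mathbb A_1\cap\mathbb D$ contains $X$, so its external parents in $\mathcal G$ lie in $(\mathbb A_1\setminus\mathbb D)\cup\mathbb W$. By finite memory, $\mathbb V^X$ is a function of $(F_1,\mathbb V^{\mathbb W})$. The external parents of $\mathbb A_2\cap\mathbb D$ lie in $\{X\}\cup(\mathbb A_2\setminus\mathbb D)\cup\mathbb W$, and the intervention leaves the non-descendants of $X$ unchanged. So, for fixed $x$, $Y^x$ is a function of $(F_2,\mathbb V^{\mathbb W})$. This proves the independence.

On the event $X_J=x_J$ we have $Y_T=Y^x_T$ almost surely. The integrand in (6) is thus $P(Y^x_T\in\cdot\mid\mathbb V^{\mathbb W}=w)$, and (6) follows. ∎

**Theorem 4 (Completeness of the back-door criterion in the $\mathbb B$-projection).** *Suppose that $\mathbb W$ does not d-separate $X$ from $Y$ in $\mathcal G^{\mathbb B}_{\underline X}$. Then there is a compatible system with finite memory, finite-valued on $\mathbb B$, in which positivity always holds and yet, for some $x$ and $T$, formula (6) fails for all large $J$.*

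*Proof.* Take a shortest $\mathbb W$-open walk from $X$ to $Y$ in $\mathcal G^{\mathbb B}_{\underline X}$. It visits each of $X$ and $Y$ once. Combine its factor from the proof of Theorem 2 with the edge factors.

In the walk factor, $X$ carries only $\theta^0$. Given $\mathbb V^{\mathbb W}$, these bits are independent across rounds and nondegenerate. Each edge factor consists of independent rounds with full support. Hence positivity holds.

The walk factor uses no directed edge out of $X$: the walk contains none, and the closed walks avoid $X\in\mathbb B$. So, under any intervention on $X$, the bit $\theta^r_0$ carried by $Y$ equals $1$ with probability $1/4$.

Take $x$ identically zero, let $T$ contain the time at which $Y$ records $\theta^r_0$, and let $J$ contain the time at which $X$ records $\theta^0_0$. For the event $\theta^r_0=1$, the integrand in (6) is the value of $\theta^0_0\oplus\theta^r_0$ determined by $w$. Its integral is $0$ if $r=0$ and $3/8$ if $r\ge1$. Neither equals $1/4$. ∎

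For example, consider the loop $A\to W\to B\to W'\to A$ together with $A\to X\to Y\leftarrow B$. In a system with a beginning, the do-calculus justifies adjusting for $\{W,W'\}$. In a two-sided system with finite memory, this adjustment remains valid if any one of the four series on the loop is a bottleneck. If none is known to be a bottleneck, the projection contains $X\leftarrow A\leftrightarrow B\to Y$, and the adjustment can be biased.

## Related Works

For discrete-time systems with a first time point, d-separation for whole trajectories appears in Ferreira and Assaad (2025) and, for local dependence graphs, in Niemiro and Rajkowski (2023). Boeken and Mooij (2026) treat stochastic differential equations started at time zero. They obtain $\sigma$-separation under solvability assumptions, and d-separation for a class of additive-noise equations.

The closest work on two-sided processes is Eichler (2012). He proves global Markov properties for stationary nonlinear series, in graphs with undirected contemporaneous edges. His proofs use a measurable separability condition, which he derives from positive densities and conditional mixing, and he notes the lack of conditions ensuring such mixing in nonlinear autoregressions. Tong and van Handel (2012) establish conditional ergodicity for Markov chains under a nondegeneracy assumption. Wahl, Ninad, and Runge (2024) transfer Markov properties to summary graphs under a mixing assumption, and Hochsprung, Runge, and Gerhardus (2024) study the Markov property of the infinite full-time graph. Theorem 1 needs neither densities nor conditional mixing, and it allows deterministic and periodic mechanisms. Theorem 2 shows that ordinary mixing is insufficient, since its solutions are finitely dependent.

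For static cyclic models, d-separation holds in certain linear and discrete cases but fails in general (Spirtes 1995; Pearl and Dechter 1996; Neal 2000). Under unique solvability conditions, $\sigma$-separation is sound (Forré and Mooij 2017; Bongers et al. 2021). For $\mathbb B=\emptyset$ and finite memory, Theorem 1 is essentially that result applied to trajectories. The contributions here are that bottlenecks break loops, and that every remaining added edge can be realized by lagged effects alone.

Two further ideas come from information theory. Public discussion cannot create a secret key from independent randomness (Maurer 1993; Ahlswede and Csiszár 1993), and Property 4 shows that this principle needs a first message. Inequality (3) is related to the conservation law for directed information (Massey and Massey 2005).

## Conclusion

The first time point of a dynamic system does more than exclude a hidden past. Without it, a feedback loop can confound the series on it, and the $\mathbb B$-projection says exactly when. It gives a sound and complete criterion both for macro conditional independencies and for back-door adjustment.

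This work has three limitations. First, our counterexamples use measurable mechanisms of infinite precision. Their state spaces can be encoded in $\mathbb R$, but we do not know whether smooth finite-dimensional mechanisms can produce the same effect. Second, the completeness theorems use bidirected self-loops. Example (1) shows that d-separation fails without them too, but forbidding them may imply further independencies in some graphs. Third, for total effects we treat only adjustment for non-descendants in systems with finite memory. A full identification theory for two-sided systems remains open.

## References

Ahlswede, R.; and Csiszár, I. 1993. Common randomness in information theory and cryptography I: Secret sharing. *IEEE Transactions on Information Theory* 39.

Alpern, B.; and Schneider, F. B. 1983. Key exchange using "keyless cryptography". *Information Processing Letters* 16.

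Boeken, P.; and Mooij, J. M. 2026. Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140.

Bongers, S.; Forré, P.; Peters, J.; and Mooij, J. M. 2021. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics* 49.

Darwiche, A. 2009. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press.

Eichler, M. 2012. Graphical modelling of multivariate time series. *Probability Theory and Related Fields* 153.

Ferreira, S.; and Assaad, C. K. 2025. Identifying macro conditional independencies and macro total effects in summary causal graphs with latent confounding. *AAAI*. arXiv:2407.07934.

Fischer, M. J.; Paterson, M. S.; and Rackoff, C. 1991. Secret bit transmission using a random deal of cards. In *Distributed Computing and Cryptography*. AMS.

Forré, P.; and Mooij, J. M. 2017. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

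Gray, R. M. 2011. *Entropy and Information Theory*, 2nd edition. Springer.

Hochsprung, T.; Runge, J.; and Gerhardus, A. 2024. A global Markov property for solutions of stochastic difference equations and the corresponding full time graphs. *UAI*.

Koster, J. T. A. 2002. Marginalizing and conditioning in graphical models. *Bernoulli* 8.

Massey, J. L.; and Massey, P. C. 2005. Conservation of mutual and directed information. *ISIT*.

Maurer, U. M. 1993. Secret key agreement by public discussion from common information. *IEEE Transactions on Information Theory* 39.

Neal, R. M. 2000. On deducing conditional independence from d-separation in causal graphs with feedback. *Journal of Artificial Intelligence Research* 12.

Niemiro, W.; and Rajkowski, Ł. 2023. Local dependence graphs for discrete time processes. *CLeaR*.

Pearl, J.; and Dechter, R. 1996. Identifying independencies in causal graphs with feedback. *UAI*.

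Spirtes, P. 1995. Directed cyclic graphical representations of feedback models. *UAI*.

Tong, X. T.; and van Handel, R. 2012. Ergodicity and stability of the conditional distributions of nondegenerate Markov chains. *Annals of Applied Probability* 22.

Wahl, J.; Ninad, U.; and Runge, J. 2024. Foundations of causal discovery on groups of variables. *Journal of Causal Inference* 12.

## Appendix

**Proof of Property 1.** Suppose that the system forgets and has a stationary solution.

For (R1), take two invariant laws of the chain of an ancestral set $\mathbb A$. Both give the last $p$ latent values their i.i.d. law. Couple them at time $0$ so that these latent values agree, and drive both chains with the same future noise. Since $\mathbb A$ has no external observed parents, this gives two runs of $\mathbb A$ whose distance tends to zero almost surely. The law of each state is constant in time. The two laws therefore agree on bounded Lipschitz functions, and so they are equal.

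For (R2), let $V^{(s)}$ be the trajectory of $V$ in the run of $\mathbb C$ from time $s$ that uses a fixed constant history, the actual noise, and the actual external trajectories. The actual trajectory of $\mathbb C$ is also a run from time $1$, so $\operatorname{dist}(V^{(1)}_n,V_n)\to0$ almost surely. By stationarity, $\operatorname{dist}(V^{(1-n)}_0,V_0)$ has the same law as $\operatorname{dist}(V^{(1)}_n,V_n)$. Thus $V_0$ is the limit in probability of $V_0^{(1-n)}$. Each of these variables is a function of those listed in (R2), so the same holds almost surely for $V_0$.

Now suppose that the system has finite memory. For almost every noise path, runs coincide after $m$ steps from every starting time simultaneously. Fix $\mathbb O$ and external trajectories, and define the value of $\mathbb O$ at time $t$ as that of any run started at or before $t-m$. This is well defined, because a run from an earlier time is also a run from each later time. The resulting trajectory satisfies the equations, and its value at $t$ depends only on the noise and external values in $[t-m-p,t]$. Any two-sided solution is a run from every time, so it equals this trajectory. For $\mathbb O=\mathbb S$, we obtain a shift-equivariant function of present and past noise, which is a stationary solution. ∎

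**Proof of Property 2.** In the subgraph induced by $\mathbb A$, delete all directed edges with tail in $\mathbb W$. Let $\mathbb A_1$ be the set of vertices connected to $\mathbb X$ in the remaining graph, and put $\mathbb A_2=\mathbb A\setminus\mathbb A_1$. It suffices to show that $\mathbb A_1$ does not meet $\mathbb Y$.

Otherwise, choose a walk from $\mathbb X$ to $\mathbb Y$ in the remaining graph with the fewest colliders. Each interior non-collider is the tail of one of its edges, so it lies outside $\mathbb W$.

Suppose that a collider $C$ is not an ancestor of $\mathbb W$. Then it has a directed path, possibly of length zero, to $\mathbb X\cup\mathbb Y$ that avoids $\mathbb W$. By symmetry, assume that this path ends in $\mathbb X$. Replacing the part of the walk before $C$ by the reverse of this path lowers the number of colliders, a contradiction.

So every collider is an ancestor of $\mathbb W$. At each collider, insert a shortest directed path to $\mathbb W$ followed by its reverse. The result is a $\mathbb W$-open walk from $\mathbb X$ to $\mathbb Y$, contradicting d-separation. ∎
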